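\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Maximum Principle with a Conservation Law for Risk-Sensitive Mean-Field Type Control under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add the counterpart of Pontryagin's constancy of the Hamiltonian to the stochastic maximum principle (SMP) for partially observed risk-sensitive control of mean-field type. For bounded data with bounded continuous derivatives in time, state and mean, the filtered Hamiltonian of an optimal control, with its diffusion term halved, is a continuous martingale up to an explicit drift. If the diffusion and observation coefficients are uncontrolled and the terminal cost has a bounded continuous Hessian, this determines the value of the maximum. Unlike in deterministic control, the new condition does not follow from the maximum condition.
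\end{abstract}

\section{Introduction}

In a control problem of mean-field type, the dynamics and the cost involve the law of the state. Dynamic programming on the state space is then unavailable, and optimal controls are commonly studied through the SMP \cite{AD,BDL}. For costs which are exponentiated to express an attitude to risk, an SMP was obtained in \cite{DTT}. Building on \cite{Tang}, Djehiche and Tembine \cite{DT} extended it to a controller who sees only a noisy observation of the state. Their theorem concerns scalar models with bounded smooth data and uncontrolled diffusion and observation coefficients. It says that an optimal control maximizes the conditional expectation of a risk-sensitive Hamiltonian, given the observations.

\medskip
Later work has greatly enlarged the class of models. Lin and Shi \cite{LS} prove an SMP of Peng's type \cite{Peng} for partially observed risk-sensitive forward-backward systems with jumps and with control in all coefficients. Recent mean-field results cover common noise \cite{SS}, vanishing observation intensities \cite{XY}, and relaxed controls with regime switching under partial observation \cite{AMM}. The optimality conditions keep the same form: adjoint equations, together with a maximum condition or a variational inequality.

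\medskip
Pontryagin's theorem \cite{PBGM} has one more clause. It says that the maximum of the Hamiltonian is constant in time for autonomous data, and it prescribes that maximum at a free terminal time. The closest stochastic counterparts that we know concern complete observation. Thieullen and Zambrini \cite{TZ} found that constants of motion become martingales in the stochastic calculus of variations with smooth data and nondegenerate noise. A Noether theorem for controlled diffusions is derived in \cite{DMTU} from classical solutions of the Hamilton--Jacobi--Bellman equation, and a quantity conserved in expectation appears in the mean-field Schr\"odinger problem \cite{BCGL}. For nonsmooth value functions, \cite[Chapter 5]{YZ} places a Hamiltonian containing the second-order adjoint process in a one-sided time superdifferential, which does not give an evolution equation for it. Links between the SMP and dynamic programming for risk-sensitive and mean-field problems are studied in \cite{DS,CNW}.

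\medskip
The aim of this paper is to add the missing clause to the theorem of \cite{DT}. We assume that the data are bounded, with bounded continuous first derivatives in time, state and mean. We show that the filtered Hamiltonian, with its diffusion term multiplied by $1/2$, is a continuous martingale up to an explicit drift. This holds in every dimension and for every nonzero risk index. The state noise may be degenerate, all coefficients may be controlled, and no value function or second-order adjoint process is used. The result yields a transversality condition when the controller also chooses a stopping time. In the setting of \cite{DT}, if the terminal cost also has a bounded Hessian, we identify the terminal value and obtain a formula for the maximum itself. To our knowledge, the martingale law is new at this level of generality even under complete observation and without mean-field coupling.

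\medskip
The proof varies the clock of the controller. Time changes were used as variations in deterministic control by Dubovitskii and Milyutin \cite{DM}, and random time changes by Krylov \cite{Krylov} to estimate derivatives of value functions. Here the clock must depend on the observations alone, while the mean of the state is still taken at deterministic times. This mismatch produces two mean-field terms in the drift, which cancel in expectation.

\medskip
Section \ref{sec:statement} describes the model and states the main result, and Section \ref{sec:proof} proves it. Section \ref{sec:example} applies it to a steering problem with a hidden parameter. There we also exhibit a control which no small spike or convex variation can improve, but which the new condition rules out.

\section{Statement of the problem}\label{sec:statement}

Fix $T>0$ and $\theta\neq0$. Let $(\Omega,\cF,\PP)$ be the completed canonical space of an independent triple $(x_0,Y,W)$. Here $Y$ and $W$ are standard Brownian motions of any finite dimensions, and $x_0\in\R^n$ has moments of all orders; it may be constant. Let $\FF=(\cF_t)$ and $\FF^Y=(\cF^Y_t)$ be the completed filtrations of $(x_0,Y,W)$ and of $Y$. We write $B=(Y,W)$, and $*$ denotes transposition. The model is as follows.

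\medskip
$(i)$ The control set $U$ is a separable metric space. An admissible control is a $U$-valued Borel function $u(t)=u(t,Y)$ which depends on $Y$ only through $Y|_{[0,t]}$. The set of admissible controls is $\cU$.

\medskip
$(ii)$ Under a measure $\PP^u$, the state and the observation satisfy
\[
dx^u=b\,dt+\sigma\,dW+\alpha\,d\widetilde W,\qquad dY=\beta\,dt+d\widetilde W,\qquad x^u(0)=x_0,
\]
where $(\widetilde W,W)$ is a Brownian motion. The coefficients are evaluated at $(t,x^u(t),m^u(t),u(t))$, with $m^u(t)=E^u[x^u(t)]$.

\medskip
$(iii)$ The cost to be minimized is
\[
J^\theta(u)=\frac1\theta E^u\big[e^{\theta\Psi^u}\big],\qquad
\Psi^u=\int_0^Tf(t,x^u(t),m^u(t),u(t))\,dt+h(x^u(T),m^u(T)).
\]
For either sign of $\theta$, it has the same minimizers as the certainty equivalent $\theta^{-1}\log E^u[e^{\theta\Psi^u}]$.

\begin{assumption}\label{A1}
The functions $b,\sigma,\alpha,\beta,f,h$ are Borel and bounded. They are continuous in $u$ and continuously differentiable in $(x,m)$, with bounded derivatives.
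\end{assumption}

\begin{assumption}\label{A2}
For each $u$, the functions $b,\sigma,\alpha,\beta,f$ are continuously differentiable in $(t,x,m)$. Their time derivatives are bounded, uniformly in $u$.
\end{assumption}

Assumption \ref{A2} adds nothing to Assumption \ref{A1} when the data do not depend on $t$.

As in \cite{Tang,DT}, we construct the model under $\PP$. Put $c=b-\alpha\beta$ and
\[
X=\begin{pmatrix}\rho\\x\end{pmatrix},\quad \phi(X)=\rho x,\quad
F=\begin{pmatrix}0\\c\end{pmatrix},\quad
G=\begin{pmatrix}\rho\beta^*&0\\ \alpha&\sigma\end{pmatrix}.
\]
Let $X^u=(\rho^u,x^u)$ solve
\begin{equation}\label{state}
\begin{gathered}
dX^u=F(t,X^u,m^u,u)\,dt+G(t,X^u,m^u,u)\,dB,\\
m^u(t)=E[\phi(X^u(t))],\qquad X^u(0)=(1,x_0).
\end{gathered}
\end{equation}
By Girsanov's theorem, $(ii)$ holds with $d\PP^u=\rho^u(T)\,d\PP$.

\medskip
We use two Hamiltonians, which differ only in the weight of the last term:
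\begin{align}
H^\theta(t,X,m,u,p,q,\ell)&=\langle F,p\rangle-f+\tr\big(G^*(q+\theta p\ell^*)\big),\label{H}\\
\cH^\theta(t,X,m,u,p,q,\ell)&=\langle F,p\rangle-f+\tfrac12\tr\big(G^*(q+\theta p\ell^*)\big).\label{cH}
\end{align}
The first is the Hamiltonian of \cite{DT}. (The matrix $p\ell^*$ is printed there as $\ell p^*$; It\^o's formula gives the order used here.) If $G$ does not depend on $u$, neither does $H^\theta-\cH^\theta$, so both give the same maximum condition.

Fix $\bar u\in\cU$, with state $\bar X=(\bar\rho,\bar x)$ and mean $\bar m$. Set
\[
\psi=\bar\rho(T)e^{\theta\Psi^{\bar u}},\qquad v(t)=E[\psi\,|\,\cF_t],\qquad
d\PP^\theta=\frac{\psi}{E[\psi]}\,d\PP,
\]
and let $E^\theta$ denote expectation under $\PP^\theta$. Define $\ell$ by the martingale representation $dv=\theta v\langle\ell,dB\rangle$. The adjoint equation for $\hat p=(\hat p_1,\hat p_2)\in\R\times\R^n$ is
\begin{equation}\label{adj}
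\left\{\begin{aligned}
d\hat p&=-\Big(H^\theta_X+\frac1v\,\phi_X^*\,E[vH^\theta_m]\Big)dt+\hat q\,(dB-\theta\ell\,dt),\\
\hat p(T)&=-\begin{pmatrix}(\theta\bar\rho(T))^{-1}\\ h_x\end{pmatrix}-\frac1\psi\,\phi_X^*\,E[\psi h_m].
\end{aligned}\right.
\end{equation}
Here $\phi_X^*a=(\langle\bar x,a\rangle,\bar\rho a)$. Throughout, omitted arguments are those of the trajectory of $\bar u$ and of its adjoint processes.

\begin{lemma}\label{L:wp}
Under Assumption \ref{A1}, equation \eqref{state} has a unique solution for every admissible control. Equation \eqref{adj} has a unique adapted solution for which $\sup_t|\hat p|$ and $\int_0^T|\hat q|^2dt$ have moments of all orders. The variables $\sup_tv^{\pm1}$ and $\int_0^T|\ell|^2dt$ also have moments of all orders.
\end{lemma}

We abbreviate $\cH^\theta(t,u)=\cH^\theta(t,\bar X(t),\bar m(t),u,\hat p(t),\hat q(t),\ell(t))$. Under Assumption \ref{A2} we also put
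\begin{equation}\label{D}
D^\theta(t)=\partial_tH^\theta+\big\langle H^\theta_m,E[\bar\rho\, b]\big\rangle
-\frac{\bar\rho}{v}\big\langle b,E[vH^\theta_m]\big\rangle ,
\end{equation}
where $\partial_t$ acts on the explicit time argument.

\medskip
We compare a control $u$ with two kinds of competitors. A \emph{spike} replaces $u$ by a constant on $[t,t+\eps]\times A$, where $A$ is a Borel event determined by $Y|_{[0,t]}$.

For a \emph{clock change}, take $s\in[0,T)$, a bounded Borel function $\zeta$ of $Y|_{[0,s]}$, and $g\in C_c^\infty((s,T))$. Put $k(t)=\zeta g(t)$. For $|\eps|\sup|k'|\le1/2$, let
\begin{equation}\label{clock}
\tau(t)=t+\eps k(t),\qquad \iota=\tau^{-1},\qquad
B^\eps(r)=(Y^\eps(r),W^\eps(r))=\int_0^{\iota(r)}\sqrt{\tau'(t)}\,dB(t).
\end{equation}
The new control is defined by
\begin{equation}\label{ueps}
u^\eps(\tau(t),Y^\eps)=u(t,Y).
\end{equation}
Thus the controller rescales the observed path and takes the old actions at shifted times. Lemma \ref{L:clock} shows that $u^\eps\in\cU$.

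The class $\cU$ is stable under spikes and clock changes, and so is the class of square integrable controls used in \cite{DT}. Monotone controls, and controls with at most $N$ switches, form classes which are stable under clock changes but in general not under spikes.

\medskip
We can now state the main result.

\begin{theorem}[Risk-sensitive maximum principle with conservation law]\label{main}
Let Assumption \ref{A1} hold, and let $\bar u$ minimize $J^\theta$ over a class $\cV\subset\cU$.

\smallskip\noindent
{\rm(a)} Suppose that $\sigma,\alpha,\beta$ do not depend on $u$ and that $\cV$ is stable under spikes. Then, $dt\otimes d\PP$-a.e.,
\begin{equation}\label{max}
E^\theta[\cH^\theta(t,\bar u(t))\,|\,\cF^Y_t]=\max_{u\in U}E^\theta[\cH^\theta(t,u)\,|\,\cF^Y_t].
\end{equation}

\noindent
{\rm(b)} Suppose that Assumption \ref{A2} holds and that $\cV$ is stable under clock changes. All coefficients may depend on $u$. Then $E^\theta[\cH^\theta(t,\bar u(t))\,|\,\cF^Y_t]$ agrees $dt\otimes d\PP$-a.e.\ with a continuous $\FF^Y$-adapted process $e$ on $[0,T)$, and
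\begin{equation}\label{law}
e(t)-\int_0^tE^\theta[D^\theta(r)\,|\,\cF^Y_r]\,dr\quad\text{is an $(\FF^Y,\PP^\theta)$-martingale on $[0,T)$.}
\end{equation}

\noindent
{\rm(c)} Suppose that the hypotheses of both {\rm(a)} and {\rm(b)} hold, and that $h$ is twice continuously differentiable in $x$, with $h_{xx}$ bounded. Then, $dt\otimes d\PP$-a.e.,
\begin{equation}\label{value}
\max_{u\in U}E^\theta[\cH^\theta(t,u)\,|\,\cF^Y_t]
=E^\theta\Big[e_T-\int_t^TD^\theta(r)\,dr\,\Big|\,\cF^Y_t\Big],
\end{equation}
where, with the data evaluated at $(T,\bar x(T),\bar m(T),u)$,
\begin{equation}\label{eT}
e_T=\sup_{u\in U}E^\theta\Big[\langle b,\hat p_2(T)\rangle-f
-\tfrac12\tr\big((\sigma\sigma^*+\alpha\alpha^*)(h_{xx}+\theta h_xh_x^*)\big)\,\Big|\,\cF^Y_T\Big].
\end{equation}
\end{theorem}

Part (a) is the theorem of \cite{DT}, in any dimension, for either sign of $\theta$, and with one derivative instead of two. Parts (b) and (c) are the new conditions. They have the following consequences.

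\begin{corollary}\label{C1}
Let the hypotheses of Theorem \ref{main}{\rm(b)} hold.
\begin{enumerate}
\item[\rm(i)] If the data do not depend on $t$, then $E^\theta[\cH^\theta(t,\bar u(t))]=e(0)$ for a.e.\ $t$. If they do not depend on $m$ either, then $e$ is a $\PP^\theta$-martingale.
\item[\rm(ii)] If the data do not depend on $t$ and $\cV=\cU$, then the optimal certainty equivalent $V$, as a function of the horizon, satisfies
\[
V(T+\delta)\le V(T)-e(0)\,\delta+o(|\delta|)\qquad\text{as $\delta\to0$ from either side.}
\]
\item[\rm(iii)] If the hypotheses of {\rm(a)} also hold, then $E^\theta[\tr(G^*(\hat q+\theta\hat p\ell^*))\,|\,\cF^Y_t]$ agrees $dt\otimes d\PP$-a.e.\ with a continuous process on $[0,T)$.
\end{enumerate}
\end{corollary}

Suppose next that the controller also chooses a stopping time $\nu\le T$ of the natural filtration of $Y$. From time $\nu$ on, $b,\sigma,\alpha,\beta,f$ are replaced by zero, and the terminal cost is $h(\nu,x^u(\nu),E^u[x^u(\nu)])$. The adjoint processes and $D^\theta$ are formed with these stopped coefficients.

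\begin{corollary}[Transversality]\label{C2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $h(t,x,m)$ be bounded, with bounded continuous first derivatives. If $(\bar u,\bar\nu)$ is optimal, there is a continuous process $e$ which satisfies \eqref{law}, equals $E^\theta[\cH^\theta(t,\bar u(t))\,|\,\cF^Y_t]$ for a.e.\ $t<\bar\nu$, and satisfies
\[
e(\bar\nu)=E^\theta[\partial_th\,|\,\cF^Y_{\bar\nu}]\qquad\text{a.s.\ on }\{\bar\nu<T\}.
\]
\end{corollary}

\begin{remark}
When $\sigma$ or $\alpha$ is controlled, the maximum condition takes Peng's form, which we do not derive here. Part (b) applies unchanged. As in \cite{DT}, the existence of an optimal control is a hypothesis, and Assumption \ref{A1} excludes linear-quadratic data.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

We first prove the result under $\PP$ for an augmented state. We then normalize the adjoint processes as in \cite{DTT,DT}.

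We write $\|\cdot\|_j$ for the norm of $L^j(\PP)$, and $\LL=L^2(dt\otimes d\PP)$. Let $E^Y$ denote integration in $(x_0,W)$ with $Y$ fixed. For an $\cF_t$-measurable $Z$ with the appropriate integrability,
\begin{equation}\label{bayes}
E[Z\,|\,\cF^Y_t]=E^Y[Z],\qquad E^\theta[Z\,|\,\cF^Y_t]=\frac{E^Y[v(t)Z]}{E^Y[v(t)]}.
\end{equation}
These are the versions of the conditional expectations used in the maxima over $u$.

\subsection{An intermediate expansion of the cost}

Add the accumulated running cost $\xi$ to the state, and set
\[
R=\begin{pmatrix}X\\ \xi\end{pmatrix},\quad
\Lambda=\begin{pmatrix}F\\ f\end{pmatrix},\quad
\Gamma=\begin{pmatrix}G\\ 0\end{pmatrix},\quad \phi(R)=\rho x,\quad
\Phi(R,m)=\frac\rho\theta\, e^{\theta(\xi+h(x,m))}.
\]
Then $dR=\Lambda\,dt+\Gamma\,dB$ and $J^\theta(u)=E[\Phi(R(T),E[\phi(R(T))])]$.

The triple $Z=(\log\rho,x,\xi)$ solves an equation whose coefficients are bounded and Lipschitz in $(x,m)$. Whatever continuous function $m$ is inserted in them, $\xi$ is bounded, and $\sup_t\rho^{\pm1}$ and $\sup_t|x|$ have moments of all orders, with bounds independent of $m$ and $u$. For two such processes, the Cauchy--Schwarz inequality gives
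\begin{equation}\label{lip}
|E[\phi(R(t))]-E[\phi(R'(t))]|\le C\|Z(t)-Z'(t)\|_2 .
\end{equation}
For a common control, the right side is at most $C(\int_0^t|m-m'|^2dr)^{1/2}$. Picard iteration in $m$ therefore gives a unique solution of \eqref{state}. By It\^o's formula, $\rho x$ has drift $\rho(c+\alpha\beta)=\rho b$. Hence
\begin{equation}\label{mdot}
\dot m^u(t)=E[\rho^u(t)\,b(t,x^u(t),m^u(t),u(t))]\quad\text{a.e.},\qquad |\dot m^u|\le\sup|b|.
\end{equation}

Put
\[
H^e=\langle\Lambda,p\rangle+\tr(\Gamma^*q),\qquad
\cH^e=\langle\Lambda,p\rangle+\tfrac12\tr(\Gamma^*q),
\]
and consider the equation for $p=(p_1,p_2,p_3)$
\begin{equation}\label{adje}
\begin{gathered}
dp=-(H^e_R+\phi_R^*a)\,dt+q\,dB,\qquad p(T)=-\Phi_R-\phi_R^*E[\psi h_m],\\
a(t)=E[H^e_m(t)].
\end{gathered}
\end{equation}

\begin{lemma}\label{L:adj}
Equation \eqref{adje} has a unique adapted solution for which $\sup_t|p|$ and $\int_0^T|q|^2dt$ have moments of all orders.
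\end{lemma}

\begin{proof}
We use the following case of \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}. A linear backward equation with bounded coefficients, terminal value $\eta$ and source term $w$ has, for each $j>1$, a unique solution $(y,z)$ with
\[
\Big\|\sup_{[t,T]}|y|\Big\|_j+\Big\|\Big(\int_t^T|z|^2dr\Big)^{1/2}\Big\|_j
\le C_j\Big(\|\eta\|_j+\Big\|\int_t^T|w|\,dr\Big\|_j\Big),
\]
provided the right side is finite for $t=0$.

Fix $a\in L^2(0,T;\R^n)$. The first line of \eqref{adje} is then a triangular system of such equations. First, $p_3=-v$. Next, $p_1$ has driver $\langle\beta,q_1^Y\rangle+\langle\bar x,a\rangle$, where $q_1^Y$ is its integrand against $dY$. Finally, the driver of $p_2$ has bounded coefficients in $(p_2,q_2)$ and source term $\bar\rho\beta_x^*q_1^Y-vf_x+\bar\rho a$. So this system has a unique solution with all moments.

The map $a\mapsto E[H^e_m]$ is affine on $L^2(0,T;\R^n)$. Apply the estimate to $p_1$ with $j=4$, and then to $p_2$ with $j=2$. The linear part $A$ of the map satisfies
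\[
\int_t^T|Aa|^2dr\le C\Big(\int_t^T|a|\,dr\Big)^2,\qquad 0\le t\le T.
\]
The contraction principle now gives a unique fixed point, successively on intervals of length $1/(2C)$ going backward from $T$.
\end{proof}

We shall use Taylor's formula in the following form. Let a possibly random and time-dependent function be $C^1$ in a variable $z$, with a polynomially bounded gradient. If $z$ and $(z^\eps-z)/\eps$ are bounded in every $L^j$, then the first-order remainder between $z$ and $z^\eps$ is $o(\eps)$ in every $L^j$. Indeed, the gradient averaged over the segment converges in measure to the gradient at $z$, and H\"older's inequality applies. This holds on $\Omega$ and on $[0,T]\times\Omega$.

\begin{lemma}\label{L:exp}
Let $dR^\eps=\Lambda^\eps dt+\Gamma^\eps dB$ be $\FF$-adapted processes with $R^\eps(0)=\bar R(0)$ and uniformly bounded components $\xi^\eps$. Put $\Delta R=R^\eps-\bar R$. Suppose that $\|\sup_t|\Delta R|\|_j=O(\eps)$ for all $j$, and that, in $\LL$,
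\[
\Lambda^\eps-\Lambda=\Lambda_R\Delta R+\lambda^\eps+o(\eps),\qquad
\Gamma^\eps-\Gamma=\Gamma_R\Delta R+\gamma^\eps+o(\eps),
\]
with $\lambda^\eps,\gamma^\eps\in\LL$. Let $n^\eps(t)=E[\phi(R^\eps(t))]-\bar m(t)$. Then
\begin{multline*}
E\big[\Phi\big(R^\eps(T),E[\phi(R^\eps(T))]\big)\big]-J^\theta(\bar u)\\
=-E\int_0^T\big(\langle\lambda^\eps,p\rangle+\tr(\gamma^{\eps*}q)-\langle a,n^\eps\rangle\big)\,dt+o(\eps).
\end{multline*}
\end{lemma}

\begin{proof}
Since $\Phi_m=\psi h_m$, Taylor's formula shows that the left side equals $-E\langle p(T),\Delta R(T)\rangle+o(\eps)$. By It\^o's formula and the moment bounds,
\[
E\langle p(T),\Delta R(T)\rangle=E\int_0^T\Big(\langle\Lambda^\eps-\Lambda,p\rangle+\tr\big((\Gamma^\eps-\Gamma)^*q\big)
-\langle H^e_R+\phi_R^*a,\Delta R\rangle\Big)dt .
\]
The terms $\Lambda_R\Delta R$ and $\Gamma_R\Delta R$ cancel against $H^e_R$. Finally, $E[\phi_R\Delta R]=n^\eps+O(\eps^2)$ uniformly in $t$.
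\end{proof}

\subsection{Variation of the clock}

\begin{lemma}\label{L:clock}
The map $\Theta:(x_0,B)\mapsto(x_0,B^\eps)$ given by \eqref{clock} is a Borel bijection which preserves $\PP$. The control \eqref{ueps} is admissible.
\end{lemma}

\begin{proof}
The function $\tau$ is a smooth increasing bijection of $[0,T]$. Hence the integral in \eqref{clock} can be defined path by path, by integration by parts. On $[0,s]$ we have $\tau(t)=t$ and $B^\eps=B$.

Conditionally on $\cF_s$, the clock is deterministic. The process $B^\eps(r)-B^\eps(s)$, $r\ge s$, is then centered and Gaussian, with independent increments and covariance $(r-s)I$. So $\Theta$ preserves $\PP$.

The variable $\zeta$, and with it $\tau$, can be read from $Y^\eps|_{[0,s]}$. The inverse map is $B(t)=\int_0^{\tau(t)}\sqrt{\iota'}\,dB^\eps$. Thus $Y|_{[0,t]}$ and $Y^\eps|_{[0,\tau(t)]}$ determine each other, and the same holds for $B$ and $B^\eps$. It follows that $u^\eps$ is Borel and nonanticipating.
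\end{proof}

The next formula holds at every admissible control, optimal or not. Put
\[
N=\bar\rho\,b,\qquad D^e=\partial_tH^e+\langle H^e_m,E[N]\rangle-\langle N,a\rangle .
\]
By Lemma \ref{L:adj}, the processes $\cH^e$, $H^e_m$ and $D^e$ belong to $\LL$.

\begin{proposition}\label{P:clock}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u^\eps$ be the clock change of $\bar u$ in the direction $k=\zeta g$. Then, as $\eps\to0$ from either side,
\begin{equation}\label{firstvar}
J^\theta(u^\eps)-J^\theta(\bar u)=-\eps\,E\int_0^T\big(k'\,\cH^e+k\,D^e\big)\,dt+o(\eps).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: return to the original clock.} Write $m^\eps=m^{u^\eps}$. The process $R^{u^\eps}\circ\Theta$ solves the state equation driven by $B^\eps$, with control $\bar u(\iota(\cdot))$. Put
\[
R^\eps(t)=(R^{u^\eps}\circ\Theta)(\tau(t)).
\]
This process is $\FF$-adapted, by the proof of Lemma \ref{L:clock}. Conditionally on $\cF_s$ the change of time is deterministic, and changing variables in the integrals gives
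\begin{equation}\label{Reps}
dR^\eps=\tau'\,\Lambda\big(\tau,R^\eps,m^\eps(\tau),\bar u\big)\,dt
+\sqrt{\tau'}\,\Gamma\big(\tau,R^\eps,m^\eps(\tau),\bar u\big)\,dB .
\end{equation}
The control in \eqref{Reps} is $\bar u(t)$ itself, so no regularity of $\bar u$ will be needed. Since $\Theta$ preserves $\PP$ and $\tau(T)=T$,
\[
m^\eps(t)=E[\phi(R^\eps(\iota(t)))],\qquad
J^\theta(u^\eps)=E\big[\Phi\big(R^\eps(T),E[\phi(R^\eps(T))]\big)\big].
\]

\emph{Step 2: a first estimate.} Let $N^\eps=\rho^\eps\,b(\tau,x^\eps,m^\eps(\tau),\bar u)$. The drift of $\phi(R^\eps)$ is $\tau'N^\eps$. Each $\iota(t)$ is an $\FF$-stopping time: it equals $t$ if $t\le s$, and otherwise it is $\cF_s$-measurable and exceeds $s$. By optional stopping,
\[
m^\eps(t)-E[\phi(R^\eps(t))]=E\int_t^{\iota(t)}\tau'N^\eps\,dr .
\]
Therefore $\mu^\eps(t):=m^\eps(\tau(t))-\bar m(t)$ satisfies
\begin{equation}\label{mu}
\mu^\eps(t)=n^\eps(t)+\int_t^{\tau(t)}\dot m^\eps(r)\,dr+E\int_t^{\iota(t)}\tau'N^\eps\,dr .
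\end{equation}
The last two terms are uniformly $O(\eps)$, by \eqref{mdot} and the moment bounds. So \eqref{lip} gives
\[
|\mu^\eps(t)|\le C|\eps|+C\|Z^\eps(t)-\bar Z(t)\|_2 .
\]
The coefficients of the equation for $Z^\eps$ are Lipschitz in $(\tau,\tau',x,m)$, because $\tau'\in[\frac12,\frac32]$. The Burkholder--Davis--Gundy and Gronwall inequalities give $\|\sup_t|Z^\eps-\bar Z|\|_j=O(\eps)$ for all $j$. Hence
\begin{equation}\label{Oeps}
\big\|\sup_t|R^\eps-\bar R|\big\|_j=O(\eps)\quad\text{for all }j,\qquad |\mu^\eps|\le C|\eps| .
\end{equation}

\emph{Step 3: expansion of the mean.} By \eqref{Oeps}, $N^\eps\to N$ in $\LL$. The operators $w\mapsto w\circ\iota$ are uniformly bounded on $\LL$. They converge to the identity on the dense set of bounded processes with continuous paths, and hence strongly. By \eqref{mdot},
\[
\dot m^\eps=E[N^\eps\circ\iota]\longrightarrow E[N]\quad\text{in }L^2(0,T).
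\]

Now suppose that $w^\eps\to w$ in $\LL$, with both extended by zero outside $[0,T]$. Let $\delta^\eps$ be measurable processes with $|\delta^\eps|\le C|\eps|$ and $\delta^\eps/\eps\to\delta$ pointwise. Then
\begin{equation}\label{avg}
\frac1\eps\int_t^{t+\delta^\eps(t)}w^\eps(r)\,dr\longrightarrow\delta(t)w(t)\quad\text{in }\LL .
\end{equation}
Indeed, the left side differs from $\eps^{-1}\delta^\eps(t)w(t)$ by at most $\int_{-C}^C|w^\eps(t+\eps y)-w(t)|\,dy$. This tends to zero in $\LL$, by Minkowski's inequality and the continuity of translations.

We have $\tau(t)-t=\eps k(t)$ and $\iota(t)-t=-\eps k(\iota(t))$. Applying \eqref{avg} to both integrals in \eqref{mu} gives
\begin{equation}\label{muexp}
\mu^\eps=n^\eps+\eps\big(k\,E[N]-E[kN]\big)+o(\eps)\quad\text{in }\LL .
\end{equation}

\emph{Step 4: expansion of the cost.} By \eqref{Reps}, \eqref{Oeps} and Taylor's formula, Lemma \ref{L:exp} applies with
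\[
\lambda^\eps=\eps k'\Lambda+\eps k\,\partial_t\Lambda+\Lambda_m\mu^\eps,\qquad
\gamma^\eps=\tfrac12\eps k'\Gamma+\eps k\,\partial_t\Gamma+\Gamma_m\mu^\eps .
\]
The factor $\frac12$ comes from $\sqrt{\tau'}$. The integrand in that lemma is
\[
\eps k'\cH^e+\eps k\,\partial_tH^e+\langle H^e_m,\mu^\eps\rangle-\langle a,n^\eps\rangle .
\]
Insert \eqref{muexp}. Since $n^\eps$ is deterministic and $E[H^e_m]=a$, the terms containing $n^\eps$ cancel in expectation. Likewise $E\langle H^e_m,E[kN]\rangle=E[k\langle N,a\rangle]$. This proves \eqref{firstvar}.
\end{proof}

\subsection{An intermediate SMP with conservation law}

Write $\cH^e(t,u)$ for $\cH^e$ with $\bar u(t)$ replaced by $u$.

\begin{proposition}\label{P:inter}
Under the hypotheses of the corresponding parts of Theorem \ref{main}, the following hold.

\smallskip\noindent
{\rm(a)} $E^Y[\cH^e(t,\bar u(t))]=\max_uE^Y[\cH^e(t,u)]$, $dt\otimes d\PP$-a.e.

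\smallskip\noindent
{\rm(b)} $E^Y[\cH^e(t,\bar u(t))]$ agrees a.e.\ with $K(t)=M(t)+\int_0^tE^Y[D^e]\,dr$, where $M$ is a continuous $(\FF^Y,\PP)$-martingale on $[0,T)$.

\smallskip\noindent
{\rm(c)} $K(t)=E[\psi e_T-\int_t^TD^e\,dr\,|\,\cF^Y_t]$ for $t<T$. Here $e_T$ is given by \eqref{eT}, with $\hat p_2(T)=p_2(T)/\psi$.
\end{proposition}

\begin{proof}
(a) Let $R^\eps$ be the state for the spike with value $u$ on $I_\eps=[t,t+\eps]\times A$. Since $\Gamma$ is uncontrolled, \eqref{lip} and Gronwall's inequality give $\|\sup|\Delta R|\|_j=O(\eps)$ for all $j$.

Let $\delta\Lambda(r)=\Lambda(r,\bar R,\bar m,u)-\Lambda(r,\bar R,\bar m,\bar u)$. Evaluating $1_{I_\eps}\delta\Lambda$ on the perturbed trajectory instead changes it by $O(\eps^{3/2})$ in $\LL$. So Lemma \ref{L:exp} applies with $\lambda^\eps=1_{I_\eps}\delta\Lambda+\Lambda_mn^\eps$ and $\gamma^\eps=\Gamma_mn^\eps$. The terms in $n^\eps$ cancel, and optimality gives
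\[
E\Big[1_A\int_t^{t+\eps}\langle\delta\Lambda,p\rangle\,dr\Big]\le o(\eps).
\]
Hence $E^Y\langle\delta\Lambda(t),p(t)\rangle\le0$ at every Lebesgue point $t$ of the $L^1(\PP)$-valued function $\langle\delta\Lambda,p\rangle$. Let $u$ run through a countable dense subset of $U$. Continuity in $u$ and dominated convergence give (a).

\medskip
(b) By optimality, the coefficient of $\eps$ in \eqref{firstvar} vanishes. Put
\[
L(t)=E^Y[\cH^e(t,\bar u(t))]-\int_0^tE^Y[D^e]\,dr .
\]
Integration by parts gives $\int_s^Tg'(t)E[\zeta L(t)]\,dt=0$ for all $s,\zeta,g$. Thus the $L^1(\PP)$-valued function $t\mapsto E[L(t)|\cF^Y_s]$ has zero distributional derivative on $(s,T)$. It therefore equals a fixed random variable $M(s)$ for a.e.\ $t>s$.

By the tower property, $M$ is an $\FF^Y$-martingale on $[0,T)$. Since $\FF^Y$ is a Brownian filtration, we may take $M$ continuous. For a.e.\ $t$, we have $E[L(t)|\cF^Y_s]=M(s)$ for all rational $s<t$. Letting $s\uparrow t$ gives $L(t)=M(t)$ a.s.

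\medskip
(c) We have $p(T)=\Pi(\bar R(T))$, where
\[
\Pi(R)=-\nabla_R\big(\Phi(R,\bar m(T))+\langle E[\psi h_m],\phi(R)\rangle\big).
\]
This function is $C^1$, and its derivative $\Pi'$ is polynomially bounded when $\xi$ is bounded. As $\delta\downarrow0$, we have two expansions in $L^2(\PP)$:
\begin{align*}
p(T)&=p(T-\delta)+\int_{T-\delta}^Tq\,dB+o(\sqrt\delta),\\
p(T)&=\Pi(\bar R(T-\delta))+\Pi'(\bar R(T-\delta))\int_{T-\delta}^T\Gamma\,dB+o(\sqrt\delta).
\end{align*}
The first holds because the driver in \eqref{adje} belongs to $\LL$. The second follows from Taylor's formula and the continuity of $\Pi'$. Subtract the conditional expectations given $\cF_{T-\delta}$ and use the It\^o isometry. Since $t\mapsto\Gamma(t)$ and $t\mapsto\Pi'(\bar R(t))$ are continuous in every $L^j$, we obtain
\begin{equation}\label{qT}
\frac1\delta\,E\int_{T-\delta}^T\big|q(t)-\Pi'(\bar R(T))\Gamma(T)\big|^2dt\longrightarrow0 .
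\end{equation}
Moreover, writing $\Lambda(t,u)=\Lambda(t,\bar R(t),\bar m(t),u)$,
\begin{multline}\label{modulus}
\sup_u\big|\langle\Lambda(t,u),p(t)\rangle-\langle\Lambda(r,u),p(r)\rangle\big|\\
\le C|p(t)-p(r)|+C|p(r)|\big(|t-r|+|\bar x(t)-\bar x(r)|\big).
\end{multline}
Part (a), \eqref{qT} and \eqref{modulus} imply that $\delta^{-1}\int_{T-\delta}^TE|K(t)-K_T|\,dt\to0$, where
\[
K_T=\sup_uE^Y\Big[\langle\Lambda(T,u),\Pi(\bar R(T))\rangle+\tfrac12\tr\big(\Gamma(T)^*\Pi'(\bar R(T))\Gamma(T)\big)\Big].
\]
In particular, $K(t_j)\to K_T$ in $L^1$ along some sequence $t_j\uparrow T$. By (b),
\[
K(t)=E\Big[K_T-\int_t^TD^e\,dr\,\Big|\,\cF^Y_t\Big].
\]

It remains to compute $K_T$. The expression inside $E^Y$ is minus the generator of $R$ applied to $\rho\,w(x,\xi)$, where
\[
w=\theta^{-1}e^{\theta(\xi+h(x,\bar m(T)))}+\langle E[\psi h_m],x\rangle .
\]
The generator sends $\rho w$ to
\[
\rho\Big(\langle b,w_x\rangle+fw_\xi+\tfrac12\tr\big((\sigma\sigma^*+\alpha\alpha^*)w_{xx}\big)\Big).
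\]
At $\bar R(T)$ we have $\rho w_x=-p_2(T)$, $\rho w_\xi=\psi$ and $\rho w_{xx}=\psi(h_{xx}+\theta h_xh_x^*)$. Hence $K_T=E^Y[\psi]\,e_T$, which proves (c).
\end{proof}

\subsection{Transformation of the adjoint process}

\begin{proof}[Proof of Lemma \ref{L:wp}]
The state equation was treated above. Since $\Psi^{\bar u}$ is bounded, $v/\bar\rho$ lies between two positive constants, so $\sup_tv^{\pm1}$ has all moments. The Burkholder--Davis--Gundy inequality gives all moments of $\int_0^T|v\ell|^2dt$, and hence of $\int_0^T|\ell|^2dt$.

Recall that $p_3=-v$. Define $(\hat p,\hat q)$ by
\begin{equation}\label{transform}
\begin{pmatrix}p_1\\p_2\end{pmatrix}=v\hat p,\qquad
\begin{pmatrix}q_1\\q_2\end{pmatrix}=v(\hat q+\theta\hat p\ell^*).
\end{equation}
Then $H^e=vH^\theta$ as functions of $(t,X,m,u)$. It\^o's formula reads
\[
d(v\hat p)=v\,d\hat p+\theta v\hat p\ell^*dB+\theta v\hat q\ell\,dt,
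\]
and shows that \eqref{adje} and \eqref{adj} are equivalent. The transformation and its inverse preserve finiteness of all moments. Lemma \ref{L:adj} completes the proof.
\end{proof}

\subsection{The risk-sensitive principle and its corollaries}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{transform}, $\cH^e(t,u)=v(t)\cH^\theta(t,u)$ and $D^e=vD^\theta$. Let $\hat v(t)=E^Y[v(t)]$. This is a continuous positive martingale, proportional to the density of $\PP^\theta$ on $\cF^Y_t$. Dividing Proposition \ref{P:inter}(a) and (c) by $\hat v(t)$ and using \eqref{bayes} gives \eqref{max} and \eqref{value}.

For (b), put $e=K/\hat v$ and $\eta(t)=E^\theta[D^\theta(t)|\cF^Y_t]$, so that $\hat v\eta=E^Y[D^e]$. Then
\[
\hat v(t)\Big(e(t)-\int_0^t\eta\,dr\Big)=M(t)-\int_0^t\big(\hat v(t)-\hat v(r)\big)\eta(r)\,dr .
\]
The last integral is a $\PP$-martingale by Fubini's theorem, since $E\int_0^T\hat v|\eta|\,dr<\infty$. This proves \eqref{law}.
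\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
(i) The two mean-field terms in \eqref{D} have opposite $\PP^\theta$-expectations, namely $\pm\langle a,E[N]\rangle/E[\psi]$. Both vanish if the data do not depend on $m$. Now apply \eqref{law}, noting that $e(0)$ is deterministic.

(ii) Use \eqref{ueps} with the deterministic clock $\tau(t)=(1+\eps)t$. By Brownian scaling, it defines an admissible control for the horizon $(1+\eps)T$. Equation \eqref{Reps} still holds, and now $\mu^\eps=n^\eps$. Lemma \ref{L:exp} and (i) show that the cost changes by
\[
-\eps E\int_0^T\cH^e\,dt+o(\eps)=-\eps T\,E[\psi]\,e(0)+o(\eps).
\]
The certainty equivalent is $\theta^{-1}\log(\theta J^\theta)$, and $\theta J^\theta(\bar u)=E[\psi]$. Take $\delta=\eps T$.

(iii) The process agrees a.e.\ with $2\big(e(t)-\hat v(t)^{-1}\sup_uE^Y\langle\Lambda(t,u),p(t)\rangle\big)$. This is continuous, by \eqref{modulus} and dominated convergence under $E^Y$.
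\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Add to $U$ an isolated point $\dagger$ at which $b,\sigma,\alpha,\beta,f$ vanish. Add a state coordinate which starts at zero and has drift $1_{\{u\ne\dagger\}}$ and no noise. Let $\cV$ consist of the controls for which $\{t:u(t)=\dagger\}$ has the form $[\nu,T]$. The new coordinate equals $\nu$ at time $T$, so the problem with stopping is an instance of our model. The class $\cV$ is stable under clock changes.

The component of $\hat p$ for the new coordinate is $-E^\theta[\partial_th\,|\,\cF_t]$, and $D^\theta$ is unchanged. By Theorem \ref{main}(b),
\[
1_{\{t<\bar\nu\}}\,E^\theta\big[\cH^\theta(t,\bar u(t))-\partial_th\,\big|\,\cF^Y_t\big]
\]
agrees a.e.\ with a continuous process $e^\dagger$ satisfying \eqref{law}. By continuity, $e^\dagger=0$ on $[\bar\nu,T)$. The process $e(t)=e^\dagger(t)+E^\theta[\partial_th\,|\,\cF^Y_t]$ has the required properties.
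\end{proof}

\section{Illustrative example: risk-sensitive steering with a hidden parameter}\label{sec:example}

Let the state be $(x,z)\in\R^2$, where $z$ is a hidden bounded random variable, constant in time. Take $U=[-2,2]$, $\theta>0$ and
\begin{equation}\label{ex}
\begin{gathered}
dx=u\,dt,\quad x(0)=0,\qquad dY=\beta(z)\,dt+d\widetilde W,\\
\Psi^u=\frac12\int_0^Tu^2dt+h(x(T),z).
\end{gathered}
\end{equation}
The observation is scalar. The functions $\beta$ and $h$ are smooth and bounded, with bounded derivatives, and $|h_x|\le2$. No convexity of $h$ is assumed.

Let $\ell_1$ be the $Y$-component of $\ell$. For any control $\bar u$, substitution in \eqref{adj} shows that $\hat p_1=-1/(\theta\bar\rho)$, with integrand $\beta/(\theta\bar\rho)$ against $dY$. The adjoint process of $x$ is $-E^\theta[h_x|\cF_t]$. With the $\PP^\theta$-martingale $\pi(t)=-E^\theta[h_x|\cF^Y_t]$, we get
\begin{equation}\label{exH}
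\begin{gathered}
E^\theta[\cH^\theta(t,u)\,|\,\cF^Y_t]=u\,\pi(t)-\tfrac12u^2+\tfrac12I(t),\\
I(t)=E^\theta\big[\beta^2/\theta-\beta\ell_1(t)\,\big|\,\cF^Y_t\big].
\end{gathered}
\end{equation}
The process $I$ is the marginal value of the gain of the sensor. Indeed, replace $\beta$ by $(1+\eps\chi(t))\beta$, with $\chi$ bounded and $\FF^Y$-progressive, and keep $\bar u$. By Lemma \ref{L:exp} with $\lambda^\eps=0$ and $\gamma^\eps=\eps\chi\Gamma$, the certainty equivalent decreases by $\eps E^\theta\int_0^T\chi I\,dt+o(\eps)$.

\medskip\noindent
\textbf{The value of information.} Let $\bar u$ be optimal in $\cU$. The maximum condition gives $\bar u=\pi$, and does not involve $I$. Here $D^\theta=0$ and $e_T=\frac12\pi(T)^2$, so \eqref{value} adds the identity
\[
I(t)=E^\theta\big[(\pi(T)-\pi(t))^2\,\big|\,\cF^Y_t\big].
\]
Thus the marginal value of the sensor equals the conditional $\PP^\theta$-variance of the terminal control.

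This also shows why the weight $\frac12$ in \eqref{cH} is needed. The filtered value of $H^\theta$ along $\bar u$ is $E^\theta[\pi(T)^2|\cF^Y_t]-\frac12\pi(t)^2$, which is a martingale only if $\pi$ is constant.

\medskip\noindent
\textbf{The new condition is not redundant.} Take $T=7$ and
\[
h(x,z)=-|x|+\gamma(z)x\qquad\text{for }\tfrac12\le|x|\le15,
\]
where $\gamma$ is smooth with bounded derivatives and $|\gamma|\le\frac12$. If $\beta=\gamma=0$, we may take $h$ independent of $z$ and drop that coordinate. The resulting scalar model satisfies all the assumptions of \cite{DT}.

\begin{proposition}
If $\sup|\beta|$ is small enough, and in particular if $\beta=0$, there is a control $\bar u\in\cU$ with the following properties.
\begin{enumerate}
\item[\rm(i)] It satisfies the maximum condition \eqref{max}.
\item[\rm(ii)] It is the unique minimizer of $J^\theta$ among the controls with $|x^u(T)-\bar x(T)|\le1$ a.s.
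\item[\rm(iii)] The function $t\mapsto E^\theta[\cH^\theta(t,\bar u(t))]$ is not a.e.\ constant, so \eqref{law} fails.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S=\operatorname{sign}Y(1)$. The density $\rho$ does not depend on the control. The functional
\[
J_S(u)=\frac1\theta E\Big[\rho(T)\exp\Big(\theta\int_0^T\big(\tfrac12u^2-(S-\gamma(z))u\big)dt\Big)\Big]
\]
is continuous and strictly convex on $\cU$, which is a closed bounded convex subset of $\LL$. It therefore has a unique minimizer $\bar u$.

Let $\mathbb Q$ be the probability whose density is proportional to the integrand of $J_S(\bar u)$. The first-order condition gives
\[
\bar u(t)=E^{\mathbb Q}[S-\gamma(z)\,|\,\cF^Y_t],
\]
because the right side lies in $U$. Hence $|\bar u|\le\frac32$, and $S\bar u\ge\frac12$ on $[1,7]$. It follows that $S\bar x(T)\ge\frac32$.

If $|x^u(T)-\bar x(T)|\le1$ a.s., then $Sx^u(T)\ge\frac12$, and so $J^\theta(u)=J_S(u)$. This proves (ii). Moreover $\mathbb Q=\PP^\theta$ and $-h_x=S-\gamma(z)$ at $\bar x(T)$. So $\bar u=\pi$, and (i) follows from \eqref{exH}.

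For (iii), assume $\sup|\beta|\le1$. The constants below do not otherwise depend on $\beta$. By \eqref{exH},
\[
2E^\theta[\cH^\theta(t,\bar u(t))]=E^\theta[\pi(t)^2]+E^\theta[I(t)].
\]
For $s\le\frac12$ and $t\ge1$,
\[
E^\theta[\pi(t)^2]-E^\theta[\pi(s)^2]=E^\theta[(\pi(t)-\pi(s))^2]\ge\tfrac14\,\PP^\theta(S\pi(s)\le0)\ge c_0>0 .
\]
To see the last bound, note that
\[
\PP(S\pi(s)\le0)\ge E\big[\min_\pm\PP(S=\pm1\,|\,\cF^Y_{1/2})\big]>0,
\]
and that $\PP(A)^2\le E[\psi]\,E[\psi^{-1}]\,\PP^\theta(A)\le C\,\PP^\theta(A)$ for every event $A$.

On the other hand, $\theta^2E\int_0^T|v\ell|^2dt\le E[\psi^2]\le C$, so $E^\theta\int_0^T|I|\,dt\le C\sup|\beta|$. If the function in (iii) were constant, comparing its averages over $[0,\frac12]$ and $[1,\frac32]$ would give $c_0\le C\sup|\beta|$. This is false for small $\beta$.
\end{proof}

Property (ii) covers all spike variations of total length at most $1/4$, and all convex variations $\bar u+\eps(u-\bar u)$ with $0\le\eps\le1/28$. So $\bar u$ satisfies every necessary condition, of whatever order, that is derived by comparison with such controls alone. This includes the SMP of \cite{DT} and its Peng-type extensions. Theorem \ref{main}(b) shows that $\bar u$ is not optimal.

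\end{document}
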